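\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Luenberger observers with nonlinear injection and additive inverse for discrete-time systems\\ of finite entropy and finite sample dimension}
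\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Luenberger (KKL) observers for a continuous discrete-time system with $p$ outputs on a compact forward invariant set. The dynamics need not be differentiable or invertible. We assume that the past outputs determine the state, that the output has finite entropy $H$, and that no $d+1$ scalar samples of the output fill an open set. We then take \emph{any} $2d+1$ nonzero real poles of modulus less than $4^{-p}e^{-2H}$ and a generic continuous output injection. We prove that the state is asymptotically a sum of $2d+1$ continuous functions, each of which reads a single first-order filter. For Lipschitz or semialgebraic systems in $\R^n$, the last two assumptions hold with $d=n$, so that such an observer exists as soon as any uniformly convergent observer does. Examples show that neither finiteness assumption can be removed, and that the injection cannot in general be taken linear.
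\end{abstract}

\section{Introduction}

\subsection{Context}

Luenberger's construction \cite{Luenberger} estimates a state by passing the measurements through a stable linear filter and applying a static map to the result. Its nonlinear version is known as the Kazantzis--Kravaris/Luenberger (KKL) observer. It rests on a transformation $T$, which sends the state of the plant to the steady state of the filter, and on a left inverse of $T$. In discrete time it was introduced locally in \cite{KK}. A global result, modelled on the continuous-time theory of \cite{AP}, is due to L.~Brivadis, V.~Andrieu and U.~Serres \cite[Theorem~3]{BAS}. They consider a backward distinguishable system with $n$ states and $p$ outputs whose dynamics $f$ is invertible, with $f^{-1}$ and the output map of class $C^1$ and globally Lipschitz. They prove that $T$ is one-to-one for almost every choice of $n+1$ complex poles in a suitable disc. Their filter has real dimension $2(n+1)p$.

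Several refinements have followed. In continuous time, almost every real stable filter of dimension $2n+1$ per output is suitable \cite{BABS}, and nonlinear contracting filters may be used under differential observability \cite{Pachy}. In discrete time, invertible time-varying systems are treated in \cite{TB}, where a Lipschitz observability inequality on a finite window also allows arbitrarily fast poles. Measure-preserving systems are studied in \cite{Tang}. Invertibility is avoided in \cite{TBAA} when the state is a function of finitely many past outputs. The same questions arise in reservoir computing (see \cite{BCM}), where embeddings are obtained for smooth invertible systems with a generic output map \cite{GHO}. For smooth flows, dimension $2n+1$ is reached in \cite{AOR} under pointwise and infinitesimal distinguishability. To our knowledge, the results that rely on backward distinguishability alone all require smooth invertible dynamics and exclude an unspecified set of poles. They also say nothing about the structure of the left inverse, which is a function of all the filter states jointly.

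We address these three points by allowing a nonlinear output injection, as the definition of the observer in \cite{AP} already does. The filter dynamics remain linear, and the output map of the plant is not perturbed. The observer has the form
\begin{equation}\label{eqintro}
\xi^q_{k+1}=\lambda_q\xi^q_k+\sum_{l=1}^p b_{ql}(y^l_k)\quad(1\leq q\leq 2d+1),
\qquad
\hat x_k=\sum_{q=1}^{2d+1}\psi_q(\xi^q_k),
\end{equation}
where all the $b_{ql}$ and $\psi_q$ are continuous functions of \emph{one} real variable. Our main result, Theorem~\ref{thmain}, applies to continuous backward distinguishable systems on a compact forward invariant set whose output has finite entropy $H$ and sample dimension at most $d$ (Definition~\ref{defdim}). It provides such an observer for \emph{every} choice of real poles with $0<|\lambda_q|<4^{-p}e^{-2H}$, equal poles included. Lipschitz systems and semialgebraic systems meet the two finiteness conditions with $d=n$. The additive form of the inverse appears to be new even for smooth invertible systems. In return, the injection is not linear, the poles allowed in \eqref{eqintro} are in general faster than those of \cite{BAS}, and the proof is not constructive.

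The form of \eqref{eqintro} is that of Kolmogorov's superposition theorem \cite{Kolmogorov}, extended to compact metric spaces by Ostrand \cite{Ostrand}. We borrow their staircase functions with staggered gaps, in the Baire category version of Hedberg \cite{Hedberg} and Kahane \cite{Kahane}. These ideas have been used for embeddings of dynamical systems by generic observables \cite{GLM}, for approximation by state-space models \cite{WX}, and for maps defined on delay coordinates \cite{SF}. The classical theorems do not yield \eqref{eqintro}, because our inner functions are not free: they are infinite series in the past outputs, with prescribed weights and the same nonlinearity in every term. We handle the infinite memory by a counting argument based on entropy, in the spirit of \cite{SYC}.

Section~\ref{secps} reduces the design to an identity on the set of pasts of the system. Section~\ref{secres} contains a superposition theorem for sequences, the main result, a version in the non-compact setting of \cite{BAS}, and two optimality statements. In Section~\ref{secex} we check the assumptions on two classes of systems and give counterexamples.

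We write $\N=\{0,1,\dots\}$ and use $|\cdot|$ for the Euclidean norm. Spaces of sequences carry the product topology. A property is \emph{generic} in a Banach space if it holds on a countable intersection of dense open sets.

\subsection{Problem statement}\label{secps}

Except in Section~\ref{secglobal}, $\X$ is a nonempty compact subset of $\R^n$, the maps $f:\X\to\X$ and $h:\X\to\R^p$ are continuous, and the plant is
\begin{equation}\label{syst}
x_{k+1}=f(x_k),\qquad y_k=h(x_k).
\end{equation}

\begin{definition}
A system $\xi_{k+1}=\phi(\xi_k,y_k)$, $\hat x_k=\psi(\xi_k)$ with state in $\R^m$ is a \emph{uniform observer} for \eqref{syst} if $|\hat x_k-x_k|\to0$ as $k\to+\infty$, uniformly for $x_0\in\X$ and for $\xi_0$ in any bounded set.
\end{definition}

We look for uniform observers of the form
\begin{equation}\label{systobs}
\xi_{k+1}=A\xi_k+b(y_k),\qquad \hat x_k=\psi(\xi_k),
\end{equation}
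where it is always understood that $A\in\R^{m\times m}$ has spectral radius less than $1$ and that $b:\R^p\to\R^m$ and $\psi:\R^m\to\R^n$ are continuous.

When $f$ is not invertible, the steady state of the filter depends on how the plant reached its current state. We therefore work on the set of \emph{pasts}
\[
\Omega=\big\{\omega=(x_0,x_{-1},x_{-2},\dots)\in\X^{\N}\ \big|\ f(x_{-i-1})=x_{-i}\text{ for all }i\in\N\big\},
\]
which is compact and nonempty. For $\omega\in\Omega$, set
\begin{equation}\label{defT}
\OO(\omega)=\big(h(x_{-i-1})\big)_{i\in\N},\qquad
T(\omega)=\sum_{i=0}^{+\infty}A^i\,b(h(x_{-i-1})).
\end{equation}
Both maps are continuous. If $f$ is a homeomorphism of $\X$, then $\omega\mapsto x_0$ identifies $\Omega$ with $\X$, and $T$ solves the usual equation
\begin{equation}\label{eqT}
T(f(x))=AT(x)+b(h(x)).
\end{equation}

\begin{theorem}\label{thobs}
System \eqref{systobs} is a uniform observer for \eqref{syst} if and only if
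\begin{equation}\label{eqinv}
\psi(T(\omega))=x_0\qquad\text{for all }\omega=(x_0,x_{-1},\dots)\in\Omega.
\end{equation}
\end{theorem}

\begin{proof}
Along any solution,
\begin{equation}\label{eqvar}
\xi_k=A^k\xi_0+\sum_{i=0}^{k-1}A^i\,b(h(x_{k-i-1})).
\end{equation}
Given $\omega\in\Omega$, start the plant at $x_{-k}$ and the filter at $0$. After $k$ steps, the plant is at $x_0$ and the filter is at the $k$-th partial sum of the series $T(\omega)$. For a uniform observer, letting $k\to+\infty$ gives \eqref{eqinv}.

Conversely, assume \eqref{eqinv} and suppose that \eqref{systobs} is not a uniform observer. Then there are $\epsilon>0$, times $k_j\to+\infty$ and solutions $(x^{(j)},\xi^{(j)})$, with $\xi^{(j)}_0$ bounded, such that $|\psi(\xi^{(j)}_{k_j})-x^{(j)}_{k_j}|\geq\epsilon$. After a diagonal extraction, $x^{(j)}_{k_j-i}$ converges to some $x_{-i}\in\X$ for each $i\in\N$. These limits form a past $\omega$. By \eqref{eqvar} and dominated convergence, $\xi^{(j)}_{k_j}\to T(\omega)$. Hence $|\psi(T(\omega))-x_0|\geq\epsilon$, a contradiction.
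\end{proof}

It thus remains to choose $b$, for a prescribed $A$, so that \eqref{eqinv} has an additive solution $\psi$.

\section{Results and comments}\label{secres}

\subsection{Superposition on a set of output sequences}

In this section, $Z$ is any nonempty compact subset of $(\R^p)^\N$. A \emph{sample} is one of the real functions $z\mapsto z_i^l$, where $i\in\N$ and $1\leq l\leq p$.

\begin{definition}\label{defdim}
Let $d\in\N$. The set $Z$ has \emph{sample dimension at most $d$} if its image in $\R^{d+1}$ under any $d+1$ samples has empty interior.

Let $s(N,\delta)$ be the least number of sets covering $Z$, on each of which every sample $z^l_i$ with $i<N$ varies by at most $\delta$. The \emph{entropy} of $Z$ is
\[
H=\sup_{\delta>0}\ \limsup_{N\to+\infty}\frac1N\log s(N,\delta).
\]
\end{definition}

The $d+1$ samples need not be distinct, since a repetition confines the image to a hyperplane.

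To cover slower poles with the same proof, we let each branch of \eqref{eqintro} have dimension $r\geq1$. The main case is $r=1$. Let $Q=\{1,\dots,2d+1\}$ and consider real numbers $(\lambda_q)_{q\in Q}$ such that
\begin{equation}\label{eqpoles}
0<|\lambda_q|<\tfrac12,\qquad |\lambda_q|^r<4^{-p}e^{-2H}.
\end{equation}
Let $\BB$ be the Banach space of families $b=(b_{ql})_{q\in Q,\,1\leq l\leq p}$ of continuous functions $b_{ql}:\R\to\R^r$ vanishing at infinity, with the norm $\|b\|=\max_{q,l}\sup|b_{ql}|$. For $b\in\BB$, set
\[
S^q_b(z)=\sum_{i=0}^{+\infty}\lambda_q^i\sum_{l=1}^p b_{ql}(z_i^l),\qquad z\in Z.
\]
The map $S_b^q:Z\to\R^r$ is continuous, depends linearly on $b$, and is bounded by $2p\|b\|$.

\begin{theorem}\label{thsup}
Assume that $Z$ has sample dimension at most $d$ and finite entropy $H$, and that \eqref{eqpoles} holds. Then a generic $b\in\BB$ has the following property. For every continuous $g:Z\to\R$, there are continuous functions $\psi_q:\R^r\to\R$, bounded by $\sup|g|$, such that
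\[
g(z)=\sum_{q\in Q}\psi_q\big(S_b^q(z)\big)\qquad\text{for all }z\in Z.
\]
\end{theorem}

Let $J\geq1$ be an integer. We call $z,z'\in Z$ \emph{$J$-far} if $|z_i^l-z_i'^{\,l}|\geq1/J$ for some $i<J$ and some $l$. Let $\UU_J$ be the set of $b\in\BB$ for which there are closed sets $Z_q\subset Z$, $q\in Q$, such that
\begin{itemize}
\item[(a)] every point of $Z$ belongs to at least $d+1$ of the sets $Z_q$;
\item[(b)] $S^q_b(z)\neq S^q_b(z')$ whenever $z,z'\in Z_q$ are $J$-far.
\end{itemize}

\begin{lemma}\label{lemkey}
Under the hypotheses of Theorem~\ref{thsup}, $\UU_J$ is open and dense in $\BB$.
\end{lemma}

\begin{proof}
The $J$-far pairs of $Z_q$ form a compact set. Hence (b) persists, with the same sets $Z_q$, under small changes of $b$, and $\UU_J$ is open.

Fix $b^0\in\BB$ and $\tau\in(0,1)$. We construct $b\in\UU_J$ with $\|b-b^0\|\leq2\tau$. Choose $R>0$ such that $|z_i^l|<R$ for all $z\in Z$, $i<J$ and $l$, and such that $|b^0_{ql}(t)|\leq\tau$ for all $q$, $l$ and $|t|\geq R$. Choose $\delta\in(0,1/J)$ such that $|b^0_{ql}(t)-b^0_{ql}(t')|\leq\tau$ for all $q$, $l$ and $|t-t'|\leq\delta$. Each $b_{ql}$ will be a staircase. We choose first the positions of its jumps, then a memory length $N$ together with the heights of the steps, and last the width of the ramps that replace the jumps.

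\medskip\noindent
\emph{Step 1: positions.} We claim that there are finite sets $G_q\subset\R$, with $\min G_q<-R$, $\max G_q>R$ and consecutive elements less than $\delta$ apart, such that
\begin{equation}\label{eqgen}
\text{for each $z\in Z$, at most $d$ of the sets $G_q$ contain a sample of $z$.}
\end{equation}
For $M$ large, the increasing $M$-tuples that meet the first three requirements form a nonempty open set $V\subset\R^M$. Suppose that a point of $V^Q$ violates \eqref{eqgen}. Then some $d+1$ of its coordinates, attached to distinct indices $q$, form a point of the image of $Z$ under some $d+1$ samples. This image is compact and has empty interior. For each choice of the coordinates and of the samples, this condition therefore defines a closed nowhere dense subset of $V^Q$. There are countably many choices, so the claim follows from Baire's theorem.

\medskip\noindent
\emph{Step 2: itineraries.} Call \emph{$q$-cells} the connected components of $\R\setminus G_q$. Let $N\geq J$, and let $z\in Z$ be such that $z_i^l\notin G_q$ for all $i<N$ and all $l$. The array $\Delta=(\Delta_i^l)_{i<N,\,l\leq p}$ of $q$-cells with $z_i^l\in\Delta_i^l$ is called a \emph{$q$-itinerary}. Its cells of index $i<J$ are bounded, by the choice of $R$.

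Fix $\delta'>0$ smaller than the length of every bounded cell, for every $q$. In particular, $\delta'<\delta$. A subset of $\R$ of diameter at most $\delta'$ meets at most two $q$-cells. Hence the number of $q$-itineraries is at most
\begin{equation}\label{eqcount}
2^{pN}s(N,\delta').
\end{equation}

\noindent
\emph{Step 3: heights.} For each $q$, each $l$ and each bounded $q$-cell $D$ with midpoint $t_D$, draw $c_{ql}(D)$ uniformly in the ball of $\R^r$ of centre $b^0_{ql}(t_D)$ and radius $\tau$. All draws are independent. For the two unbounded $q$-cells, set $c_{ql}(D)=0$. All these heights have norm at most $K=\|b^0\|+1$. For a $q$-itinerary $\Delta$, let
\[
\Sigma_q(\Delta)=\sum_{i<N}\lambda_q^i\sum_{l=1}^p c_{ql}(\Delta_i^l).
\]
Consider two $q$-itineraries $\Delta$ and $\Delta'$ that differ at some index $i<J$. Let $i_0$ be the least such index, pick $l$ with $\Delta_{i_0}^l\neq\Delta_{i_0}'^{\,l}$, and let $D=\Delta_{i_0}^l$, which is a bounded cell. In $\Sigma_q(\Delta)-\Sigma_q(\Delta')$, the vector $c_{ql}(D)$ has the scalar coefficient
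\[
\lambda_q^{i_0}+\sum_{i_0<i<N}\sigma_i\lambda_q^i,\qquad\sigma_i\in\{-1,0,1\}.
\]
Since $|\lambda_q|<1/2$, its modulus is at least $a_q=|\lambda_q|^J(1-2|\lambda_q|)>0$. Conditioning on all the other heights gives
\[
\mathbb{P}\Big(|\Sigma_q(\Delta)-\Sigma_q(\Delta')|\leq4pK|\lambda_q|^N\Big)
\leq\Big(\frac{4pK|\lambda_q|^N}{a_q\tau}\Big)^r.
\]
By \eqref{eqcount}, the sum of these probabilities over all $q$ and all such pairs is at most
\[
C\,4^{pN}s(N,\delta')^2\max_{q\in Q}|\lambda_q|^{rN},
\]
where $C$ does not depend on $N$. By \eqref{eqpoles}, this tends to $0$ as $N\to+\infty$. We can therefore fix $N$ and the heights so that
\begin{equation}\label{eqsep}
|\Sigma_q(\Delta)-\Sigma_q(\Delta')|>4pK|\lambda_q|^N
\end{equation}
for all $q$ and all $q$-itineraries $\Delta,\Delta'$ that differ at some index $i<J$.

\medskip\noindent
\emph{Step 4: ramps.} For $w>0$, consider the closed sets
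\[
Z_q=\big\{z\in Z\ \big|\ \dist(z_i^l,G_q)\geq w\text{ for all }i<N\text{ and all }l\big\}.
\]
They satisfy (a) when $w$ is small. Otherwise, along a sequence $w\to0$, there would be points of $Z$ lying outside $d+1$ of the $2d+1$ sets. After extraction, these points converge, and the $d+1$ indices $q$ and the samples involved are fixed. The limit contradicts \eqref{eqgen}.

Fix such a $w$, with $w<\delta'/2$. Let $b_{ql}$ be equal to $c_{ql}(D)$ at the points of a $q$-cell $D$ that are at distance at least $w$ from $G_q$, and be affine on $[\gamma-w,\gamma+w]$ for each $\gamma\in G_q$. Then $b\in\BB$ and $\|b\|\leq K$. By the choice of $R$ and $\delta$, we have $|c_{ql}(D)-b^0_{ql}(t)|\leq2\tau$ whenever $\dist(t,D)\leq w$, whether $D$ is bounded or not. Since $b_{ql}(t)$ is a convex combination of such heights, $\|b-b^0\|\leq2\tau$.

It remains to check (b). A point $z\in Z_q$ has a $q$-itinerary $\Delta$, and
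\[
|S_b^q(z)-\Sigma_q(\Delta)|\leq pK\sum_{i\geq N}|\lambda_q|^i\leq2pK|\lambda_q|^N.
\]
Bounded cells are shorter than $1/J$, so the itineraries of two $J$-far points of $Z_q$ differ at some index $i<J$. Thus (b) follows from \eqref{eqsep}.
\end{proof}

The rest of the argument is the classical iteration, as in \cite{Hedberg,Kahane}.

\begin{proof}[Proof of Theorem~\ref{thsup}]
Let $b\in\bigcap_{J\geq1}\UU_J$ and $\theta=1/(6d+3)$. Let $g$ be continuous on $Z$, with $\mu=\sup|g|>0$. The sets $P_\pm=\{\pm g\geq\mu/3\}$ are compact and disjoint. Hence there is $J$ such that every pair in $P_+\times P_-$ is $J$-far, for otherwise a subsequence of pairs would converge to a common point. Take sets $Z_q$ that satisfy (a) and (b) for this $J$. The compact sets $S_b^q(Z_q\cap P_+)$ and $S_b^q(Z_q\cap P_-)$ are disjoint. So there is a continuous function $\phi_q:\R^r\to[-\theta\mu,\theta\mu]$ equal to $\theta\mu$ on the first and to $-\theta\mu$ on the second.

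Let $u=\sum_q\phi_q\circ S_b^q$, so that $|u|\leq\mu/3$. By (a), we have $u\geq(d+1)\theta\mu-d\theta\mu=\theta\mu$ on $P_+$, and likewise $u\leq-\theta\mu$ on $P_-$. Outside $P_+\cup P_-$, we have $|g-u|\leq2\mu/3$. In all cases,
\[
|g-u|\leq(1-\theta)\mu.
\]
Repeat the construction with $g-u$ in place of $g$, and so on, stopping if the remainder vanishes. The functions $\phi_q^{(j)}$ obtained at stage $j\geq0$ are bounded by $\theta(1-\theta)^j\mu$, and the remainders tend uniformly to $0$. The functions $\psi_q=\sum_{j\geq0}\phi_q^{(j)}$ have the required properties.
\end{proof}

\subsection{Additive inverse with backward distinguishability}

We return to system \eqref{syst}. The first assumption coincides with the backward distinguishability of \cite{BAS} when $f$ is a homeomorphism of $\X$.

\begin{assumption}\label{hypback}
If two pasts $\omega,\omega'\in\Omega$ satisfy $\OO(\omega)=\OO(\omega')$, then $x_0=x_0'$.
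\end{assumption}

\begin{assumption}\label{hypfin}
The set $Z=\OO(\Omega)$ has sample dimension at most $d$ and finite entropy $H$.
\end{assumption}

\begin{remark}\label{rmnec}
Assumption~\ref{hypback} is necessary for a uniform observer of any kind to exist. Indeed, let $\OO(\omega)=\OO(\omega')$. Start the plant at $x_{-k}$ or at $x'_{-k}$, and the observer at $0$. After $k$ steps the two estimates are equal. As $k\to+\infty$, one tends to $x_0$ and the other to $x'_0$.
\end{remark}

For $b\in\BB$, we use the filter of dimension $m=(2d+1)r$ given by
\begin{equation}\label{defAb}
A=\diag(\lambda_1,\dots,\lambda_{2d+1})\otimes I_r,\qquad
b(y)=\Big(\sum_{l=1}^p b_{ql}(y^l)\Big)_{q\in Q}.
\end{equation}
The blocks of $\xi$ and $T$ in $\R^r$ are denoted by $\xi^q$ and $T^q$.

\begin{theorem}\label{thmain}
Let $\X$ be compact, let $f:\X\to\X$ and $h:\X\to\R^p$ be continuous, and let Assumptions~\ref{hypback} and \ref{hypfin} hold. Take any $r\geq1$ and any real poles $\lambda_1,\dots,\lambda_{2d+1}$ satisfying \eqref{eqpoles}. Then, for a generic $b\in\BB$, the following holds.
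\begin{enumerate}
\item For every continuous $g:\X\to\R$, there are continuous $\psi_q:\R^r\to\R$ such that
\begin{equation}\label{eqadd}
g(x_0)=\sum_{q=1}^{2d+1}\psi_q\big(T^q(\omega)\big)\qquad\text{for all }\omega\in\Omega.
\end{equation}
In particular, $T$ is one-to-one if $f$ is a homeomorphism of $\X$.
\item There are continuous $\psi_q:\R^r\to\R^n$ such that \eqref{eqintro}, with $\xi^q\in\R^r$, is a uniform observer for \eqref{syst}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Assumption~\ref{hypback}, there is a map $\chi:Z\to\X$ such that $\chi(\OO(\omega))=x_0$. It is continuous, because $\OO:\Omega\to Z$ is a continuous surjection between compact metric spaces, hence a quotient map. Since $T^q=S_b^q\circ\OO$, the first statement is Theorem~\ref{thsup} applied to $g\circ\chi$. Taking for $g$ the $n$ coordinate functions gives \eqref{eqinv} with $\psi(\xi)=\sum_q\psi_q(\xi^q)$. The second statement then follows from Theorem~\ref{thobs}.
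\end{proof}

\begin{remark}
For $r=1$, condition \eqref{eqpoles} reads $0<|\lambda_q|<4^{-p}e^{-2H}$, and the observer has dimension $2d+1$ whatever the number of outputs. Any nonzero poles in $(-1/2,1/2)$ are admissible for $r$ large enough. The poles may all be equal. Since generic sets are dense, the injection can be taken uniformly close on $h(\X)$ to any prescribed linear map $y\mapsto By$. We claim no modulus of continuity for $b$ or $\psi_q$, hence no rate of convergence for $\hat x_k$.
\end{remark}

\subsection{Reversible systems on arbitrary sets}\label{secglobal}

We now consider the setting of \cite[Theorem~3]{BAS}, in which $\X$ need not be compact and backward solutions may leave it.

\begin{assumption}\label{hypglobal}
The map $f$ is a bijection of $\R^n$, and $f^{-1}$ and $h:\R^n\to\R^p$ are globally Lipschitz. The map $\OO:x\mapsto(h(f^{-i-1}(x)))_{i\in\N}$ is one-to-one on the set $\X\subset\R^n$.
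\end{assumption}

Let $L\geq1$ be a Lipschitz constant of $f^{-1}$ on $\R^n$. We use \eqref{defAb} with $d=n$ and $r=1$, and we set $T(x)=\sum_{i\geq0}A^ib(h(f^{-i-1}(x)))$. Let $\BB^1$ be the Banach space of the families in $\BB$ that are of class $C^1$ with derivative in $\BB$, endowed with the $C^1$ norm.

\begin{theorem}\label{thglobal}
Let Assumption~\ref{hypglobal} hold, and let $\lambda_1,\dots,\lambda_{2n+1}$ be nonzero real numbers.
\begin{enumerate}
\item Assume $|\lambda_q|<4^{-p}L^{-2n}$ for all $q$. For a generic $b\in\BB$, the map $T$ is continuous and one-to-one on $\X$. Moreover, every continuous real function on a compact subset of $\X$ is of the form $\sum_{q=1}^{2n+1}\psi_q\circ T^q$, with $\psi_q:\R\to\R$ continuous.
\item Assume that $f^{-1}$ and $h$ are of class $C^1$ and that $|\lambda_q|<\min\{1/2,1/L\}$ for all $q$. Let $B\in\R^{(2n+1)\times p}$. For a generic $\beta\in\BB^1$ and $b(y)=By+\beta(y)$, the map $T$ is well defined, of class $C^1$, and one-to-one on $\X$.
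\end{enumerate}
\end{theorem}

The second statement is a dimension count of the kind used in \cite{AP,BAS}, carried out on the injection instead of the poles. Generic test functions are used in a similar way in \cite{Amir} to separate finitely supported measures.

\begin{proof}
1. For $j\geq1$, let $Z^{(j)}$ be the image under $\OO$ of the closed ball of centre $0$ and radius $j$. It is compact. The samples of index $i<N$ are $CL^N$-Lipschitz functions of $x\in\R^n$. Hence the image of $Z^{(j)}$ under $n+1$ samples has measure zero, and $s(N,\delta)\leq C_{j,\delta}L^{nN}$. So $Z^{(j)}$ has sample dimension at most $n$ and entropy at most $n\log L$. A generic $b$ then satisfies the conclusion of Theorem~\ref{thsup} for all $j$ at once. The map $T$ is continuous because $b$ is bounded.

If $\X'\subset\X$ is compact, $\OO$ is a homeomorphism of $\X'$ onto a closed subset of some $Z^{(j)}$. By Tietze's theorem, every continuous function on $\X'$ is of the form $g\circ\OO$, with $g$ continuous on $Z^{(j)}$. This gives the representation. Applying it to sets $\X'$ with two points gives injectivity.

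2. The map $b\circ h$ is of class $C^1$ and globally Lipschitz, so the $i$-th term of $T^q$ has its derivative bounded by $C(|\lambda_q|L)^i$. The series converges at $0$, since $|f^{-i-1}(0)|\leq(i+1)L^i|f^{-1}(0)|$. Hence $T$ is of class $C^1$ on $\R^n$.

Let $(\bar x,\bar x')\in\R^{2n}$ be such that $z=\OO(\bar x)$ and $z'=\OO(\bar x')$ differ. Let $i_0$ be the first index at which they do, and pick $l$ such that $a=z^l_{i_0}\neq z'^{\,l}_{i_0}$. For a smooth compactly supported $\eta:\R\to[0,1]$ with $\eta(a)=1$, consider the $C^1$ functions
\[
D_q(x,x')=\sum_{i=0}^{+\infty}\lambda_q^i\Big(\eta\big(\OO(x)_i^l\big)-\eta\big(\OO(x')_i^l\big)\Big).
\]
As the support of $\eta$ shrinks to $\{a\}$, the number $D_q(\bar x,\bar x')$ tends to $\lambda_q^{i_0}+\sum_{i>i_0}\sigma_i\lambda_q^i$ for some $\sigma_i\in\{-1,0,1\}$. This limit is not zero, because $0<|\lambda_q|<1/2$. We can thus fix $\eta$ and a closed ball $V$, centred at $(\bar x,\bar x')$, on which no $D_q$ vanishes.

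The set of $\beta\in\BB^1$ such that $T(x)\neq T(x')$ for all $(x,x')\in V$ is open. It is also dense. Indeed, adding $t_q\eta$ to $\beta_{ql}$ adds $t_qD_q(x,x')$ to $T^q(x)-T^q(x')$. The perturbed family therefore lies in this set, unless $t\in\R^{2n+1}$ belongs to the image of $V$ under
\[
(x,x')\longmapsto\Big(-\frac{T^q(x)-T^q(x')}{D_q(x,x')}\Big)_{1\leq q\leq 2n+1}.
\]
This map is of class $C^1$ and $V\subset\R^{2n}$, so the image has measure zero. Countably many such balls cover the set of pairs with $\OO(x)\neq\OO(x')$, which completes the proof.
\end{proof}

\subsection{Optimality}

The number of terms in \eqref{eqadd} is tied to dimension by a theorem of Sternfeld \cite{Sternfeld}. Let $T^1,\dots,T^m$ be continuous real functions on a compact metric space of covering dimension $n\geq2$. The theorem states that if every continuous real function on this space is of the form $\sum_q\psi_q\circ T^q$, with $\psi_q$ continuous, then $m\geq2n+1$.

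\begin{proposition}\label{propopt}
\begin{enumerate}
\item Let $n\geq2$, let $\X\subset\R^n$ be compact with nonempty interior, and let $f$ be a homeomorphism of $\X$. Whatever $A$ and $b$, if every continuous $g:\X\to\R$ is a sum of continuous functions of the scalar components of $T$, then $m\geq2n+1$.
\item There are real numbers $\lambda>1/2$, arbitrarily close to $1/2$, with the following property. Some system with finitely many states satisfies Assumptions~\ref{hypback} and \ref{hypfin} with $d=0$ and $H=0$, and has no uniform observer \eqref{systobs} with $A=\lambda I_m$, for any $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first statement is Sternfeld's theorem, since $\Omega$ is homeomorphic to $\X$, which has dimension $n$.

For the second, let $k\geq2$ and let $\lambda$ be the positive root of $\lambda+\dots+\lambda^k=1$. It lies in $(1/2,1)$ and tends to $1/2$ as $k\to+\infty$. Consider a system made of two cycles of length $k+1$. Choose the scalar output so that a state $x$ of the first cycle has past outputs $(1,0,\dots,0)$, repeated periodically, and a state $x'$ of the second has past outputs $(0,1,\dots,1)$, repeated periodically. The $2(k+1)$ states have distinct past outputs, and $Z$ is finite. For $A=\lambda I_m$ and any $b$,
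\[
T(x)-T(x')=\frac{1-\lambda-\dots-\lambda^k}{1-\lambda^{k+1}}\,\big(b(1)-b(0)\big)=0.
\]
Hence \eqref{eqinv} cannot hold.
\end{proof}

Thus the constant $1/2$ in \eqref{eqpoles} cannot be increased. Moreover, $2n+1$ is the exact number of scalar filters needed to represent all continuous functions for \emph{each} Lipschitz backward distinguishable system as in the first statement, by Proposition~\ref{propclass} below. The state alone may require fewer filters. We do not claim that the bound $4^{-p}e^{-2H}$ is optimal.

\section{Examples}\label{secex}

\subsection{Lipschitz systems and semialgebraic systems}

Let $\Lambda=\bigcap_{k\in\N}f^k(\X)$, and let $\dim_{\mathrm H}$ denote the Hausdorff dimension. A map is semialgebraic if its graph is defined by a Boolean combination of finitely many polynomial inequalities. This class includes saturations, dead zones and rational powers, and so contains non-Lipschitz maps.

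\begin{proposition}\label{propclass}
Let $\X\subset\R^n$ be compact, and let $f:\X\to\X$ and $h:\X\to\R^p$ be continuous.
\begin{enumerate}
\item If $f$ is $L$-Lipschitz with $L\geq1$, and $h$ is H\"older with exponent $\alpha\in(0,1]$, then Assumption~\ref{hypfin} holds with $H\leq n\log L$ and with any $d\in\N$ such that $d+1>\dim_{\mathrm H}(\Lambda)/\alpha$.
\item If $f$ and $h$ are semialgebraic, then Assumption~\ref{hypfin} holds with $d=n$.
\end{enumerate}
\end{proposition}

\begin{proof}
All the terms of a past lie in $\Lambda$, and for $i<N$,
\begin{equation}\label{eqsample}
\OO(\omega)_i=h\big(f^{N-1-i}(x_{-N})\big).
\end{equation}

1. By \eqref{eqsample}, the image of $Z$ under $d+1$ samples lies in an $\alpha$-H\"older image of $\Lambda$. Its Hausdorff dimension is less than $d+1$, so its interior is empty. Given $\delta$, choose $\epsilon>0$ such that $h$ varies by at most $\delta$ on sets of diameter at most $\epsilon$. The set $\X$ is covered by $C_\epsilon L^{nN}$ sets of diameter at most $\epsilon L^{-N}$. By \eqref{eqsample}, $s(N,\delta)\leq C_\epsilon L^{nN}$.

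2. Let $\Gamma_N\subset\R^{(n+p)N}$ be the set of solutions $(x_0,\dots,x_{N-1},y_0,\dots,y_{N-1})$ of \eqref{syst} of length $N$, and let $\pi$ be the projection onto the $pN$ output coordinates. The set $\Gamma_N$ is compact and semialgebraic, of dimension at most $n$. Its projection onto any $n+1$ coordinates has measure zero. By \eqref{eqsample}, $Z$ has sample dimension at most $n$.

For the entropy, we use the classical device of counting cubes through the components of sections. By \cite{BPR}, the realizations of all the sign conditions on $\nu$ polynomials of degree at most $D$ in $k$ variables have, in total, at most $\sum_{j\leq k}\binom{\nu}{j}4^jD(2D-1)^{k-1}\leq5^\nu(2D)^k$ connected components. The set $\Gamma_N$ is a union of such realizations, with $D$ fixed and with $\nu$ and $k$ at most proportional to $N$. This remains true after some coordinates are given fixed values. Hence there is a constant $c$, depending only on the system, such that $\Gamma_N\cap\pi^{-1}(E)$ has at most $c^N$ components for every affine subspace $E\subset\R^{pN}$ defined by fixing coordinates.

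Tile $\R^{pN}$ by a grid of closed cubes of side $\delta$. For almost every translate of the grid, $\pi(\Gamma_N)$ meets no face of codimension greater than $n$, by the measure-zero property above. Fix such a translate. In each cube that meets $\pi(\Gamma_N)$, select a face $F$ of least dimension that meets it, possibly the cube itself, and let $E$ be the affine hull of $F$. By minimality, $\pi(\Gamma_N)\cap F$ lies in the relative interior of $F$. So $\Gamma_N\cap\pi^{-1}(F)$ is a nonempty open and closed subset of $\Gamma_N\cap\pi^{-1}(E)$, and distinct selected faces with hull $E$ give disjoint subsets. Each $E$ is therefore the hull of at most $c^N$ selected faces.

Since $h$ is bounded, at most $(MN)^j$ hulls of codimension $j$ occur, where $M$ depends on $\delta$ but not on $N$. A face of codimension $j$ belongs to $2^j$ cubes. Therefore $s(N,\delta)\leq c^N\sum_{j=0}^n(2MN)^j$, and $H\leq\log c$.
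\end{proof}

Combining this with Remark~\ref{rmnec} and Theorem~\ref{thmain}, we obtain a characterization.

\begin{corollary}
Let $\X\subset\R^n$ be compact. Let $f:\X\to\X$ and $h:\X\to\R^p$ be both Lipschitz, or both continuous and semialgebraic. The following statements are equivalent.
\begin{enumerate}
\item System \eqref{syst} has a uniform observer.
\item Assumption~\ref{hypback} holds.
\item There is $\lambda_*>0$ such that, for all nonzero $\lambda_1,\dots,\lambda_{2n+1}\in(-\lambda_*,\lambda_*)$, system \eqref{syst} has a uniform observer of the form \eqref{eqintro} with $d=n$ and scalar branches.
\end{enumerate}
In the Lipschitz case, one can take $\lambda_*=4^{-p}L^{-2n}$, where $L\geq1$ is a Lipschitz constant of $f$, and $2\lfloor\dim_{\mathrm H}\Lambda\rfloor+1$ scalar branches suffice.
\end{corollary}

\subsection{Role of the injection and of the finiteness assumptions}

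\begin{proposition}\label{propcounter}
For each of the following properties, there is a system \eqref{syst} that has this property and satisfies Assumption~\ref{hypback}, with $n=p=1$ and $f$ a homeomorphism of $\X$.
\begin{enumerate}
\item $Z$ has sample dimension $0$ and entropy $0$, and there is no uniform observer \eqref{systobs} with $b$ linear, in any dimension.
\item $Z$ has entropy $0$, and there is no uniform observer \eqref{systobs}, in any dimension.
\item $Z$ has sample dimension $0$, and there is no uniform observer \eqref{systobs}, in any dimension.
\end{enumerate}
\end{proposition}

For the first system, Theorem~\ref{thmain} nevertheless gives an observer of dimension one, with any nonzero pole in $(-1/4,1/4)$.

\begin{proof}
Let $\CC\subset[0,1]$ be the middle-third Cantor set. In each case $\X$ is a zero-dimensional compact subset of $\R^\ZZ$, and $f$ is the shift, $f(u)_k=u_{k+1}$. Such a space is homeomorphic to a subset of $\R$, so we may regard it as a state space with $n=1$. By Theorem~\ref{thobs}, to exclude an observer it suffices to show that $T:\X\to\R^m$ is not one-to-one.

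The first two systems are built in the same way. For $j\geq1$, let $W_j$ be a compact zero-dimensional subset of $[-2^{-j},2^{-j}]^{N_j}$. To a word $w=(w_0,\dots,w_{N_j-1})\in W_j$, associate the $N_j$-periodic sequence $u(w)$ such that $u(w)_{-i-1}=w_i$ for $0\leq i<N_j$. Let $\X$ consist of the zero sequence and of all the shifts of all the $u(w)$, and let $h(u)=u_0$.

This set is compact. It is zero-dimensional, as a countable union of closed zero-dimensional sets. Assumption~\ref{hypback} holds because two periodic sequences that agree at all negative indices are equal. Given $\delta$, the zero sequence and all the sequences coming from the sets $W_j$ with $2^{1-j}\leq\delta$ fit in one set on which every sample varies by at most $\delta$. The other sequences are bounded and have a common period. So $s(N,\delta)$ is bounded in $N$, and $H=0$. Finally,
\begin{equation}\label{eqper}
T(u(w))=(I_m-A^{N_j})^{-1}\sum_{i<N_j}A^ib(w_i),\qquad w\in W_j.
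\end{equation}

1. Take $N_j=j$ and $W_j=(2^{-j}\CC)^j$. The set $h(\X)$ has measure zero, so the sample dimension is $0$. Let $b$ be linear and $j>m$. The right-hand side of \eqref{eqper} is then linear in $w\in\R^j$, and vanishes at some nonzero vector of $[-2^{-j},2^{-j}]^j$. Since $\CC-\CC=[-1,1]$, this vector is the difference of two words of $W_j$. The corresponding states have the same image under $T$.

2. Let $v_j$ be a continuous surjection from $\CC$ onto the unit sphere of $\R^{j+1}$. Take $N_j=j+2$ and
\[
W_j=\big\{2^{-j}(\gamma,\pm v_j(\gamma))\ \big|\ \gamma\in\CC\big\},
\]
which is a union of two Cantor sets. By the Borsuk--Ulam theorem, the map $v\mapsto\sum_{i=1}^{m+1}A^ib(2^{-m}v^i)$, from the unit sphere of $\R^{m+1}$ to $\R^m$, takes the same value at two antipodal points. Write these points as $\pm v_m(\gamma)$. By \eqref{eqper}, the two distinct words $2^{-m}(\gamma,\pm v_m(\gamma))$ give the same value of $T$.

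3. Take $\X=\CC^\ZZ$ and $h(u)=\iota(u_0,u_1,\dots)$, where $\iota:\CC^\N\to\CC$ is a homeomorphism. The output $h(f^{-i-1}(u))$ determines all the $u_k$ with $k\geq-i-1$, so Assumption~\ref{hypback} holds. Since $h(\X)=\CC$, the sample dimension is $0$. If $u$ and $u'$ agree at all indices greater than or equal to $-k$, then \eqref{eqT} gives
\begin{equation}\label{eqdiff}
T(u)-T(u')=A^k\big(T(f^{-k}(u))-T(f^{-k}(u'))\big).
\end{equation}
The matrix $A$ maps the subspace $F=A^m\R^m$ bijectively onto itself. Choose $c\in(0,1)$ such that $|Av|\geq c|v|$ on $F$, and a finite set $E\subset\CC$ that contains $0$ and has $M>c^{-m}$ elements.

Suppose that $T$ is one-to-one. By compactness, there is $\epsilon>0$ such that $|T(u)-T(u')|\geq\epsilon$ for all $u,u'\in E^\ZZ$ with $u_{-m-1}\neq u'_{-m-1}$. Consider the $M^N$ elements of $E^\ZZ$ that vanish outside the indices $-m-N,\dots,-m-1$. Let $u\neq u'$ be two of them, and let $-m-k-1$, with $0\leq k<N$, be the largest index at which they differ. The vector $v=T(f^{-k}(u))-T(f^{-k}(u'))$ has norm at least $\epsilon$, and it belongs to $F$ by \eqref{eqdiff} applied with $m$ in place of $k$. Hence $|T(u)-T(u')|=|A^kv|\geq c^N\epsilon$. The bounded set $T(\X)\subset\R^m$ thus contains $M^N$ points at mutual distance at least $c^N\epsilon$. Comparing volumes gives $M^N\leq Cc^{-mN}$, with $C$ independent of $N$. This contradicts the choice of $M$.
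\end{proof}

\section{Conclusion}

On a compact forward invariant set, a nonlinear output injection allows smoothness and reversibility to be replaced by two conditions on the output: finite entropy and finite sample dimension. Under these conditions and backward distinguishability, all sufficiently small nonzero real poles give an observer of dimension $2d+1$, whose static map is a sum of functions of one variable. Neither condition can be dropped while the filter dynamics are linear. We leave open the best range of poles for scalar branches, the regularity that can be achieved for the injection and the inverse, and the continuous-time case, where an output crosses every level between two of its values and Step~1 of Lemma~\ref{lemkey} fails.

\begin{thebibliography}{99}

\bibitem{AOR} A.~\'Alvarez-L\'opez, J.-P.~Ortega and F.~Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.

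\bibitem{Amir} T.~Amir, S.~J.~Gortler, I.~Avni, R.~Ravina and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{AP} V.~Andrieu and L.~Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45(2):432--456, 2006.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. On the Betti numbers of sign conditions. \emph{Proc. Amer. Math. Soc.}, 133:965--974, 2005.

\bibitem{BCM} A.~Bizyaeva, F.~Casta\~nos and J.~A.~Moreno. A KKL observer perspective on reservoir computing. arXiv:2610.04343, 2026.

\bibitem{BABS} L.~Brivadis, V.~Andrieu, P.~Bernard and U.~Serres. Further remarks on KKL observers. \emph{Systems Control Lett.}, 172:105429, 2023.

\bibitem{BAS} L.~Brivadis, V.~Andrieu and U.~Serres. Luenberger observers for discrete-time nonlinear systems. In \emph{IEEE Conference on Decision and Control}, 2019. arXiv:2002.02674.

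\bibitem{GHO} L.~Grigoryeva, A.~Hart and J.-P.~Ortega. Learning strange attractors with reservoir systems. \emph{Nonlinearity}, 36, 2023. arXiv:2108.05024.

\bibitem{GLM} Y.~Gutman, M.~Levin and T.~Meyerovitch. Equivariant embedding of finite-dimensional dynamical systems. arXiv:2305.17717, 2023.

\bibitem{Hedberg} T.~Hedberg. The Kolmogorov superposition theorem. Appendix II in H.~S.~Shapiro, \emph{Topics in Approximation Theory}, Lecture Notes in Math. 187. Springer, 1971.

\bibitem{Kahane} J.-P.~Kahane. Sur le th\'eor\`eme de superposition de Kolmogorov. \emph{J. Approx. Theory}, 13:229--234, 1975.

\bibitem{KK} N.~Kazantzis and C.~Kravaris. Discrete-time nonlinear observer design using functional equations. \emph{Systems Control Lett.}, 42:81--94, 2001.

\bibitem{Kolmogorov} A.~N.~Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

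\bibitem{Luenberger} D.~G.~Luenberger. Observing the state of a linear system. \emph{IEEE Trans. Military Electronics}, 8:74--80, 1964.

\bibitem{Ostrand} P.~A.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71:619--622, 1965.

\bibitem{Pachy} V.~Pachy, V.~Andrieu, P.~Bernard, L.~Brivadis and L.~Praly. On the existence of KKL observers with nonlinear contracting dynamics. \emph{IFAC-PapersOnLine}, 58(21):262--267, 2024.

\bibitem{SYC} T.~Sauer, J.~A.~Yorke and M.~Casdagli. Embedology. \emph{J. Stat. Phys.}, 65:579--616, 1991.

\bibitem{SF} K.~Slote and J.~Fish. Higher-order Kolmogorov--Arnold networks for dynamics. arXiv:2610.02637, 2026.

\bibitem{Sternfeld} Y.~Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.}, 50:13--53, 1985.

\bibitem{Tang} W.~Tang. Data-driven state observers for measure-preserving systems. arXiv:2509.20596, 2025.

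\bibitem{TB} G.~Q.~B.~Tran and P.~Bernard. Arbitrarily fast robust KKL observer for nonlinear time-varying discrete systems. \emph{IEEE Trans. Automat. Control}, 69, 2024.

\bibitem{TBAA} G.~Q.~B.~Tran, P.~Bernard, V.~Andrieu and D.~Astolfi. Constructible canonical form and high-gain observer in discrete time. In \emph{IEEE Conference on Decision and Control}, 2024.

\bibitem{WX} S.~Wang and B.~Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. arXiv:2309.13414, 2023.

\end{thebibliography}

\end{document}
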